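# A One-Bit Threshold for Variational (Gradient) Estimates of the Score in Energy-based Models with Binary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimates of the score function and its gradient in an energy-based latent variable model have a bias controlled by the square root of a KL divergence. We ask when this bias can be removed efficiently, for $n$ binary latent variables, factorized variational posteriors and bounded energy derivatives. Let $\Gamma$ be the KL error of the best factorized posterior, maximized over all external fields on the latent variables. The worst-case answer changes at exactly one bit.

If $\Gamma\le\log 2-\delta$, then $n^{O(\log(2/\delta))}\log(2/\epsilon)$ Gibbs updates reduce the bias to $\epsilon$, whatever the form of the energy. Importance weighting even succeeds with a sample size independent of $n$, provided the variational posterior meets the same KL bound and is either stationary or has marginals bounded away from 0 and 1. If we only assume $\Gamma\le\log2$, every estimator needs exponentially many energy queries in the worst case to reach a fixed small error.

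## 1 Introduction

The score function of an energy-based latent variable model (EBLVM) does not involve the partition function, but it does involve the posterior of the latent variables. Bao et al. (2021) substitute a variational posterior $q$ for the true posterior $p$. This gives estimates of the score and of its parameter gradient, called VaES and VaGES. For bounded energy derivatives, they prove that both have bias $O(\sqrt{\mathrm{KL}(q\|p)})$.

This bias does not decrease with the number of samples. Bao et al. reduce it with a Langevin corrector, which is unavailable for discrete latent variables. The obvious substitutes are Gibbs updates and importance weights. Their usual guarantees, however, require a mixing condition or control of the upper tail of $p/q$. A small $\mathrm{KL}(q\|p)$ supplies neither, since $p$ may have a mode that $q$ never visits.

A variational family is used for more than one posterior, though. It is refitted as the input and the parameters change, and these changes apply external fields to the latent variables. We therefore measure its accuracy uniformly over external fields, and determine how accurate it must be for the bias to be removable.

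- **Below one bit, the bias can be removed.** With any fixed margin, a Gibbs corrector converges in polynomial time (Theorem 1). Under either of two conditions on $q$, the divergence $\mathrm{KL}(p\|q)$ and the sample size for importance weighting are bounded independently of the dimension (Theorems 2 and 3).
- **At one bit, it cannot be removed efficiently.** Constant accuracy requires exponentially many queries (Theorem 4). For energies given as circuits, it is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5).

The hard models hide a single mode. Most of the work goes into showing that no construction can beat them by a fixed margin. If the posterior has a bottleneck, we reweight the latent variables until its two sides have equal mass. A factorized distribution must then essentially choose one side, which costs one bit.

## 2 Method

Let $p_\theta(v,h)\propto\tilde p_\theta(v,h)=e^{-\mathcal E_\theta(v,h)}$, with $h\in\{0,1\}^n$, $n\ge2$, and finite energy. We fix $(v,\theta)$ and write
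$$p(h)=p_\theta(h\mid v),\qquad f=\nabla_v\log\tilde p_\theta,\qquad g=\nabla_\theta\log\tilde p_\theta,\qquad M=\partial f/\partial\theta .$$
The quantities to be estimated are (Bao et al., 2021, Eqs. 2–3)
$$\nabla_v\log p_\theta(v)=\mathbb E_pf,\qquad \frac{\partial\nabla_v\log p_\theta(v)}{\partial\theta}=\mathbb E_pM+\mathbb E_p[fg^\top]-\mathbb E_pf\,(\mathbb E_pg)^\top. \tag{1}$$
Throughout, we assume $\|f\|,\|g\|,\|M\|\le1$ for every $h$, in the Euclidean or Frobenius norm. Other bounds only rescale the errors. Logarithms are natural, and $C,c>0$ denote absolute constants.

**Definition 1.** Let $p^z(h)\propto p(h)e^{z^\top h}$. The *uniform variational gap* of $p$ is
$$\Gamma(p)=\sup_{z\in\mathbb R^n}\ \min_{q\text{ factorized}}\mathrm{KL}(q\|p^z).$$

In a Boltzmann machine, $z$ shifts the linear coefficients of the hidden units.

**Definition 2.** A factorized $q=\prod_iq_i$ is *stationary* if no change of a single factor decreases $\mathrm{KL}(q\|p)$. Equivalently,
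$$q_i(s)\propto\exp\mathbb E_q\log p(h_i=s\mid h_{-i}).$$
It is *$b$-bounded* if $q_i(s)\ge b>0$ for all $i$ and $s$.

Every optimal factorized posterior is stationary and satisfies $\mathrm{KL}(q\|p)\le\Gamma(p)$.

### 2.1 Two Corrected Estimates

VaES and VaGES evaluate (1) with sample means and the unbiased sample covariance of $L\ge2$ independent draws from $q$. We consider two standard corrections.

The *Gibbs corrector* acts on each draw independently. It resamples $h_1,\dots,h_n$ in order, each from its conditional distribution under $p$ given the other coordinates. It then makes $T$ such updates at uniformly random coordinates. Each update uses two energy evaluations.

The *importance-weighted estimates* replace every $\mathbb E_pF$ in (1) by
$$\hat{\mathbb E}F=\frac{\sum_{j=1}^Lw(h^j)F(h^j)}{\sum_{j=1}^Lw(h^j)},\qquad w=p/q,\quad h^j\overset{\text{i.i.d.}}\sim q .$$
The unknown normalization of $p$ cancels in this ratio.

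### 2.2 Removing the Bias Below One Bit

Theorems 1–3 assume
$$\Gamma(p)\le\log2-\delta\quad\text{for some }\delta>0, \tag{2}$$
and $0<\epsilon\le1$.

**Theorem 1.** *(Gibbs corrector, proof in Appendix B) Let $\tau=n(18/\delta^2)^{\lceil\log_2n\rceil}$. Under (2), the random-coordinate Gibbs sampler for $p$ has spectral gap at least $1/\tau$. If*
$$T\ge\tau\big(n^2\log(3/\delta)+\log(1/\epsilon)\big),$$
*then for every initial distribution $q$, the corrected VaES and VaGES have bias at most $\epsilon$ and $4\epsilon$ respectively.*

**Remark:** Theorem 1 only requires good factorized posteriors to exist. The algorithm never has to find them.

**Theorem 2.** *(Reversing the KL divergence, proof in Appendix C) Assume (2), and let $q$ be factorized with $\mathrm{KL}(q\|p)\le\log2-\delta$.*

*(a) If $q$ is stationary, then $\mathrm{KL}(p\|q)\le C\delta^{-2}\log(2/\delta)$.*

*(b) If $q$ is $b$-bounded, then $\mathrm{KL}(p\|q)\le C\log(1/b)\log(2/\delta)$.*

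**Theorem 3.** *(Importance weighting, proof in Appendix C) Under the assumptions of Theorem 2, the importance-weighted estimates of the score and its gradient have expected error at most $\epsilon$ and $4\epsilon$ respectively, provided that*
$$\log L\ge\begin{cases}C\epsilon^{-1}\delta^{-2}\log(2/\delta)&\text{in case (a)},\\ C\log(1/b)\log^2(2/\epsilon)\log(2/\delta)&\text{in case (b)}.\end{cases}$$

**Remark:** Condition (2) is stronger than accuracy at a single input, but it allows dense interactions of every order. For example, put $\sigma=2h-\mathbf 1$ and let
$$\log p=\tfrac12\sigma^\top J\sigma+z^\top h+u(h),$$
where $J$ is symmetric with zero diagonal, $\|J\|_F\le1/2$, and $u$ is any function with $\max u-\min u\le1/4$. Then $\Gamma(p)<0.6$ (Appendix E).

## 3 Lower Bounds at One Bit

An estimator is now any randomized algorithm that knows $q$ and makes adaptive queries. A query at $h$ returns the entire function $(v',\theta')\mapsto\mathcal E_{\theta'}(v',h)$. This covers both corrections above, as well as further training of $q$ from energy evaluations.

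**Theorem 4.** *(Queries, proof in Appendix D) Let $n\ge C$ and $0\le\delta\le c$. Put $D=\min\{2^n,1/\delta\}$, with $1/0=\infty$. There is a finite family of EBLVMs with scalar $v,\theta$ such that, at $(v,\theta)=(0,0)$:*

1. *Every member has $|f|,|g|,|M|\le1$ and $\Gamma(p)\le\log2-\delta$.*
2. *For every member, the uniform distribution $q$ is stationary, $\mathrm{KL}(q\|p)\le1/2$, and $\mathrm{KL}(p\|q)\ge c\log D$.*
3. *Every estimator of the score, or of its gradient, that is given this $q$ and makes at most $cD^{1/6}$ queries has expected error at least $1/4$ on some member. If its output lies in $[-1,1]$, it also has bias at least $1/4$ on some member.*

**Theorem 5.** *(Computation, proof in Appendix D) Consider energies specified by circuits, with $|f|,|g|,|M|\le1$ and $\Gamma(p)\le\log2$ at the given $(v,\theta)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates the score, or its gradient, within $1/7$ with probability at least $2/3$ on all such inputs.*

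**Remark:** Taking $\delta=0$ shows that $\log 2$ is the exact threshold. The $q$ in Theorem 4 is both stationary and $\frac12$-bounded, so the lower bound applies to both cases of Theorems 2 and 3. For fixed $b$ and fixed accuracy below $1/4$, the dimension-free query complexity in case (b) is therefore $(1/\delta)^{\Theta(1)}$ as $\delta\to0$. The order $\log(1/\delta)$ in Theorem 2(b) is also optimal.

## 4 Related Work

**Bias of variational estimates.** The closest work is Bao et al. (2021). Plummer (2026) obtains second-order bias for functionals in the tangent space of the variational family, assuming an exponential moment of the absolute log density ratio. Analyses of importance sampling and independent Metropolis–Hastings start from tail, moment or coverage conditions on $p/q$ (Chatterjee & Diaconis, 2018; Deligiannidis et al., 2024; Block & Shetty, 2026). We derive such control from the divergence that variational inference minimizes. Our last step, from tails to estimation error, is the truncation argument of Chatterjee and Diaconis.

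**Mean-field accuracy and mixing.** Structural conditions on the energy are known to imply mean-field approximations (Eldan & Gross, 2018; Jain et al., 2019) and rapid mixing (Eldan et al., 2022; Anari et al., 2024). We are not aware of an earlier result that deduces mixing from mean-field accuracy alone, or that identifies this threshold. Sinclair & Jerrum (1989) turn rough estimates of all conditional partition functions into a sampler. Our estimators have no such oracle.

**Proof techniques.** Lemma 2 is a discrete form of the rising sun lemma (Riesz, 1932), used as a localization scheme in the spirit of Chen & Eldan (2022). The recursion from two blocks to single sites is standard; see Chen (2023). Lemma 5 adapts the median argument of John (1965) and Strömberg (1979) to the Hellinger sums of Kabanov et al. (1977). Lemma 6 follows the reverse Hölder argument of Coifman & Fefferman (1974). Hiding one configuration is a classical lower-bound device. What matters here is its gap under all fields.

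## 5 Conclusion

For binary latent variables and bounded energy derivatives, one bit of uniform variational gap is the worst-case boundary for efficiently removing the bias of VaES and VaGES. We do not know whether the exponent of $n$ in Theorem 1 must grow as $\delta\to0$, or whether the factor $\delta^{-2}$ in Theorem 2(a) is needed. Continuous latent variables are not covered.

## A Balancing a Posterior

We assume (2) in Appendices A–C.

A *tilt* of a distribution $\nu$ is a distribution $\nu^a(h)\propto\nu(h)\prod_ia_i(h_i)$ with $a_i\ge0$. Conditioning on coordinates is a tilt, and a tilt of a tilt is a tilt. A *prefix tilt* at level $k$ fixes $h_{<k}$ and reweights $h_k$ by positive weights. At level $n+1$, it is a point mass.

**Lemma 1.** *Every tilt $\nu$ of $p$ has a factorized $r$ with $\mathrm{KL}(r\|\nu)\le\log2-\delta$.*

*Proof.* The distribution $\nu$ is a limit of distributions $p^{z_j}$. Take a convergent subsequence of their optimal factorized approximations, and use the joint lower semicontinuity of KL. ∎

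**Lemma 2.** *Let $\nu$ be a distribution on a binary cube, and suppose $\mathbb E_\nu\varphi\le\lambda$. Then $\nu$ is a finite mixture of its prefix tilts, each of which is either* balanced, *meaning that $\varphi$ has mean $\lambda$, or a point mass at which $\varphi<\lambda$. If $\varphi\in\{0,\frac12,1\}$ and $\lambda=\frac12$, the balanced components have total weight $2\mathbb E_\nu\varphi$.*

*Proof.* We process conditionals $\nu'=\nu(\cdot\mid h_{<k})$ with mean at most $\lambda$, starting at $k=1$. Stop if $\nu'$ is balanced or $k=n+1$. Otherwise, split on $h_k$.

If every child of positive probability has mean at most $\lambda$, process those children. If not, write $\nu'=s\nu_++(1-s)\nu_-$, where the children $\nu_+$ and $\nu_-$ have means above and below $\lambda$. Some $s_*\in(s,1)$ makes the prefix tilt $\nu_*=s_*\nu_++(1-s_*)\nu_-$ balanced, and
$$\nu'=(s/s_*)\nu_*+(1-s/s_*)\nu_-.$$
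Keep $\nu_*$ and process $\nu_-$.

For the last claim, $\varphi$ vanishes on the unbalanced components. ∎

**Lemma 3.** *Let $\nu$ be a tilt of $p$. Let $A,B$ be events depending on disjoint sets of coordinates, with $\nu(A)+\nu(B)\le1$. Then*
$$\nu(A\triangle B)\ge\tfrac\delta3\big(\nu(A)+\nu(B)\big).$$

*Proof.* Apply Lemma 2 with $\varphi=(1_A+1_B)/2$ and $\lambda=1/2$. The balanced components have total weight $\nu(A)+\nu(B)$. It suffices to show that each gives $A\triangle B$ a probability $\eta\ge\delta/3$. We may assume $\eta<1$.

Let $\pi$ be the law of $(1_A,1_B)$ under a balanced component. Then $\pi_{00}=\pi_{11}=(1-\eta)/2$. Under any factorized distribution, $A$ and $B$ are independent. Lemma 1 and data processing therefore give a product law $r$ on two bits with $\mathrm{KL}(r\|\pi)\le\log2-\delta$.

Put $x=r_{01}+r_{10}$, so that $r_{00}r_{11}=r_{01}r_{10}\le x^2/4$. The entropy of a Bernoulli$(y)$ variable is at most $2\log2\sqrt{y(1-y)}$ (Lin, 1991). Hence
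$$r_{00}\log r_{00}+r_{11}\log r_{11}\ge(1-x)\log(1-x)-x\log2 .$$
Applying the log-sum inequality to the off-diagonal terms, and then once more, gives
$$\mathrm{KL}(r\|\pi)\ge\log2+(1-x)\log\frac{1-x}{1-\eta}+x\log\frac x{4\eta}\ge\log2-\log(1+3\eta).$$
Thus $3\eta\ge\delta$. ∎

## B Proof of Theorem 1

**Two blocks.** Fix a tilt $\nu$ of $p$ and a set $S$ of coordinates. Form the bipartite graph on the possible values of $h_S$ and $h_{S^c}$, with edge weights $\nu(h_S,h_{S^c})$. Its total volume is 2. A vertex set is a pair of events $A,B$, with volume $\nu(A)+\nu(B)$ and boundary weight $\nu(A\triangle B)$. By Lemma 3, the conductance $\Phi$ is at least $\delta/3$.

Cheeger's inequality states that the spectral gap of the random walk is at least $\Phi^2/2$ (Sinclair & Jerrum, 1989). With $\gamma=\delta^2/18$, all centered functions $F_1(h_S)$ and $F_2(h_{S^c})$ therefore satisfy
$$\|F_1-F_2\|^2\ge\gamma Q,\qquad Q=\|F_1\|^2+\|F_2\|^2,$$
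in $L^2(\nu)$. For a centered $F$, choose $F_1=\mathbb E[F\mid h_S]$ and $F_2=\mathbb E[F\mid h_{S^c}]$. Then
$$Q=\langle F,F_1+F_2\rangle\le\|F\|\sqrt{(2-\gamma)Q}.$$
Hence $Q\le(2-\gamma)\|F\|^2$, which is
$$\gamma\operatorname{Var}_\nu F\le\mathbb E_\nu\operatorname{Var}(F\mid h_S)+\mathbb E_\nu\operatorname{Var}(F\mid h_{S^c}). \tag{3}$$

**Single sites.** Let $V_I=\mathbb E_p\operatorname{Var}_p(F\mid h_{I^c})$. Applying (3) to $p(\cdot\mid h_{I^c})$ and averaging gives $\gamma V_I\le V_{I_1}+V_{I_2}$ for every partition $I=I_1\sqcup I_2$. Repeated halving yields
$$\operatorname{Var}_pF\le\gamma^{-\lceil\log_2n\rceil}\sum_iV_{\{i\}}.$$
The Dirichlet form of the Gibbs sampler is $n^{-1}\sum_iV_{\{i\}}$, so its gap is at least $1/\tau$. Its spectrum is nonnegative, since it is an average of projections.

**The first sweep.** Fix all coordinates except $i$ and $j$. Choose fields on these two so that their law satisfies $\pi_{00}=\pi_{11}$ and $\pi_{01}=\pi_{10}$. By Lemma 3, agreement and disagreement each have probability at least $\delta/3$. Thus
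$$\Big|\log\frac{\pi_{00}\pi_{11}}{\pi_{01}\pi_{10}}\Big|\le2\log(3/\delta).$$
This ratio does not depend on the fields. So flipping $h_j$ changes the conditional log-odds of $h_i$ under $p$ by at most $2\log(3/\delta)$, and each conditional probability by a factor of at most $(3/\delta)^2$.

Since $p(y_i\mid y_{<i})$ is an average over $h_{>i}$, a sweep from $x$ ends at $y$ with probability
$$\prod_ip(y_i\mid y_{<i},x_{>i})\le\prod_i(3/\delta)^{2(n-i)}p(y_i\mid y_{<i})\le(3/\delta)^{n^2}p(y).$$
The law $\nu_T$ of a corrected sample therefore satisfies
$$\|\nu_T-p\|_1\le\|\nu_T/p-1\|_{L^2(p)}\le(3/\delta)^{n^2}e^{-T/\tau}\le\epsilon .$$

The means of the corrected estimates are given by (1) with $\nu_T$ in place of $p$. Each expectation changes by at most $\epsilon$, and the product of expectations by at most $2\epsilon$. ∎

## C Proof of Theorem 2 and Theorem 3

Write $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. We use the standard inequality
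$$x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2. \tag{4}$$
To check it, put $y=\sqrt x$ and note that equality holds at $y=1$. For $y\le1$, the right side minus the left has derivative $4(y-1-y\log y)\le0$. For $y\ge1$, the claim is $\frac{(y-1)(3y-1)}{4y-2}-\log y\ge0$, and this expression has derivative $\frac{(y-1)^2(3y-1)}{y(2y-1)^2}\ge0$.

For a positive distribution $\nu$ and a factorized $r$, define the vectors
$$X^\nu(h)=\big(\sqrt{\nu(h_i=s\mid h_{<i})}\big)_{i,s},\qquad Z^r=\big(\sqrt{r_i(s)}\big)_{i,s}.$$
Put $R^2=2\log(2/\delta)$.

**Lemma 4.** *If $\mathrm{KL}(r\|\nu)\le\log2-\delta$, then $\nu(\|X^\nu-Z^r\|\le R)>1/2$.*

*Proof.* Let $\rho_i=\sum_s\sqrt{\nu(h_i=s\mid h_{<i})r_i(s)}>0$. Then $\|X^\nu-Z^r\|^2=2\sum_i(1-\rho_i)$. Also, $\sqrt{\nu r}/\prod_i\rho_i$ is a probability distribution, because it is a product of normalized conditional probabilities.

On $B=\{\|X^\nu-Z^r\|>R\}$, we have $\prod_i\rho_i\le e^{-R^2/2}=\delta/2$. Thus $\sum_B\sqrt{\nu r}\le\delta/2$.

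Suppose $\nu(B)\ge1/2$, and put $x=r(B)$. Apply the log-sum inequality on $B^c$ and on $B$, writing $\log(r/\nu)=2\log(r/\sqrt{\nu r})$ on $B$. This gives
$$\begin{aligned}\mathrm{KL}(r\|\nu)&\ge(1-x)\log(2(1-x))+2x\log(2x/\delta)\\&\ge\log2+2x\log\frac{2x}{\delta\sqrt{2e}}\ \ge\ \log2-\delta\sqrt{2/e}.\end{aligned}$$
The second step uses $(1-x)\log(1-x)\ge-x$, and the third minimizes over $x$. Since $2<e$, this is a contradiction. ∎

**Lemma 5.** *Let $q$ be factorized with $\mathrm{KL}(q\|p)\le\log2-\delta$, and put $Y=\|X^p-Z^q\|$. For all integers $k\ge0$,*
$$p\big(Y>(4k+1)R\big)\le2^{-k-1}.$$
*In particular, $\mathbb E_pY^2\le114\log(2/\delta)$.*

*Proof.* Consider a prefix tilt $\nu$ of $p$ at level $j$. The entries of $X^p$ with $i\le j$ are constant under $\nu$. Those with $i>j$ agree with the entries of $X^\nu$. Apply Lemmas 1 and 4 on the free coordinates. They show that $X^p$ lies in some ball of radius $R$ with $\nu$-probability greater than $1/2$.

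Let $G(t)=p(Y>t)$. Lemma 4 gives $G(R)<1/2$. For $t\ge R$, apply Lemma 2 to $p$ with $\varphi=1_{\{Y>t\}}$ and $\lambda=1/2$.

In a balanced component, $\{Y>t\}$ and $\{Y\le t\}$ each have probability $1/2$, so the ball event meets both. Since $Y$ varies by at most $2R$ on that event, the event is contained in $\{t-2R<Y\le t+2R\}$. The balanced components have total weight $2G(t)$, and therefore
$$G(t-2R)-G(t+2R)\ge G(t)\ge G(t+2R).$$
Taking $t=(4k+3)R$ proves the tail bound by induction. Finally,
$$\mathbb E_pY^2\le R^2\Big(1+\sum_{k\ge0}(32k+24)2^{-k-1}\Big)=57R^2 .\qquad∎$$

The next lemma is needed only in case (a). It controls coordinates with very small marginal probabilities.

**Lemma 6.** *Fix a coordinate $i$ and a set $I\not\ni i$. Let $P_s$ be the law of $h_I$ given $h_i=s$ under $p$. Let $P,P'$ be any two convex combinations of $P_0$ and $P_1$. With $\beta=\delta/6$ and $t=\beta^2/4$,*
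$$\mathbb E_P(P'/P)^{1+t}\le2,\qquad\mathrm{KL}(P'\|P)\le5\beta^{-2}H^2(P',P).$$

*Proof.* Tilt $p$ by arbitrary product weights $a$ on $h_I$, and then by a field that makes $h_i$ fair. Take $A=\{h_i=1\}$ and $B=\{P_1^a>P_0^a\}$. Their symmetric difference has probability $\frac12\sum\min(P_0^a,P_1^a)$. Lemma 3, applied after complementing both events if necessary, shows that this is at least $\delta/6$. Both $P^a$ and $P'^a$ are convex combinations of $P_0^a$ and $P_1^a$, so
$$\sum\min(P^a,P'^a)\ge2\beta. \tag{5}$$

Let $\Lambda=P'/P$ and $\lambda\ge1$. Apply Lemma 2 to $P$ with $\varphi=\Lambda$. In a balanced component $P^a$, we have $P'^a/P^a=\Lambda/\lambda$. By (5), $\mathbb E_{P^a}\min(1,\Lambda/\lambda)\ge2\beta$, so $P^a(\Lambda>\beta\lambda)\ge\beta$.

The balanced components thus have total weight at most $P(\Lambda>\beta\lambda)/\beta$. The other components give no mass to $\{\Lambda>\lambda\}$. Hence
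$$\mathbb E_P[\Lambda;\Lambda>\lambda]\le(\lambda/\beta)\,P(\Lambda>\beta\lambda). \tag{6}$$

Multiply (6) by $t\lambda^{t-1}$ and integrate over $\lambda\ge1$. Since $\beta^{-t}\le2$,
$$\mathbb E_P\Lambda^{1+t}-1\le t\beta^{-2-t}\,\mathbb E_P\Lambda^{1+t}\le\tfrac12\mathbb E_P\Lambda^{1+t}.$$
This proves the first claim.

Next, divide (6) by $\lambda$ and integrate over $\lambda\ge4/\beta$:
$$\mathbb E_P[\Lambda\log_+(\beta\Lambda/4)]\le\beta^{-2}\mathbb E_P(\Lambda-4)_+\le4\beta^{-2}H^2(P',P).$$
Use (4) together with $\log_+\Lambda\le\log(4/\beta)+\log_+(\beta\Lambda/4)$, and note that $(\sqrt\Lambda-1)^2\le\Lambda$ for $\Lambda\ge1$. We obtain
$$\mathrm{KL}(P'\|P)\le\big(2+\log(4/\beta)+4\beta^{-2}\big)H^2(P',P).$$
The second claim follows because $\beta\le(\log2)/6$. ∎

**Proof of Theorem 2.** Let $\mu_i=p(h_i=\cdot\mid h_{<i})$ and $d_i=\mathbb E_pH^2(\mu_i,q_i)$. Then
$$\mathrm{KL}(p\|q)=\sum_i\mathbb E_p\mathrm{KL}(\mu_i\|q_i),\qquad\sum_id_i=\mathbb E_pY^2\le114\log(2/\delta).$$
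In case (b), (4) bounds the $i$th KL term by $(2+\log(1/b))d_i$. This suffices, since $b\le1/2$.

In case (a), let $m_i=\mathbb E_p\mu_i$ be the marginal of $h_i$. We have
$$\mathbb E_p\mathrm{KL}(\mu_i\|q_i)=\mathbb E_p\mathrm{KL}(\mu_i\|m_i)+\mathrm{KL}(m_i\|q_i).$$
Convexity gives $H^2(m_i,q_i)\le d_i$, and the triangle inequality then gives $\mathbb E_pH^2(\mu_i,m_i)\le4d_i$.

For the first term, use Lemma 6 with $I=\{1,\dots,i-1\}$ and $P$ the marginal of $h_I$. Since $P_s/P=\mu_i(s)/m_i(s)$,
$$\mathbb E_p\mathrm{KL}(\mu_i\|m_i)=\sum_sm_i(s)\mathrm{KL}(P_s\|P)\le5\beta^{-2}\mathbb E_pH^2(\mu_i,m_i)\le20\beta^{-2}d_i .$$

For the second term, let $I$ contain all coordinates except $i$, and again let $P$ be the marginal of $h_I$. By Jensen's inequality, the normalizer in Definition 2 is at most 1. Stationarity and the Gibbs variational inequality therefore give
$$\log\frac{m_i(s)}{q_i(s)}\le\mathbb E_q\log\frac P{P_s}\le\frac{\mathrm{KL}(q\|p)+\log\mathbb E_P(P/P_s)^t}{t}\le\frac{2\log2}t .$$
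The last step uses $\mathbb E_P(P/P_s)^t=\mathbb E_{P_s}(P/P_s)^{1+t}\le2$, from Lemma 6. By (4), $\mathrm{KL}(m_i\|q_i)\le6\beta^{-2}d_i$. Summing over $i$ completes the proof. ∎

**Proof of Theorem 3.** Suppose first that $p(w>W)\le\epsilon/8$ and $L\ge16W/\epsilon^2$. For $\|F\|\le1$, let $N_F=L^{-1}\sum_jw(h^j)F(h^j)$. The truncated weights satisfy $\mathbb E_q[w^2;w\le W]\le W$. Splitting at $w=W$ gives
$$\mathbb E\|N_F-\mathbb E_pF\|\le\sqrt{W/L}+2p(w>W)\le\epsilon/2 .$$
Also $\|\hat{\mathbb E}F-N_F\|\le|1-N_1|$. Hence $\mathbb E\|\hat{\mathbb E}F-\mathbb E_pF\|\le\epsilon$, and (1) gives the errors $\epsilon$ and $4\epsilon$. It remains to choose $W$.

In case (a), $\mathbb E_p\log_+w\le\mathrm{KL}(p\|q)+1$. By Markov's inequality, we may take $\log W=8(\mathrm{KL}(p\|q)+1)/\epsilon$. Theorem 2(a) gives the claimed sample size.

In case (b), put $\alpha=1/(2+\log(1/b))$. For $0<x\le1/b$, we have $x^\alpha\le e$. Comparing second derivatives and using (4) yields
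$$x^{1+\alpha}-1-(1+\alpha)(x-1)\le e\alpha(1+\alpha)(x\log x-x+1)\le4(\sqrt x-1)^2 .$$
Set $x=\mu_i(s)/q_i(s)$ and average under $q_i$:
$$\sum_s\mu_i(s)\big(\mu_i(s)/q_i(s)\big)^\alpha\le\exp\big(4H^2(\mu_i,q_i)\big).$$
Successive conditioning gives $\mathbb E_p\exp(\alpha\log w-4Y^2)\le1$. With $k=\lceil\log_2(8/\epsilon)\rceil$, Lemma 5 and Markov's inequality show that we may take
$$\log W=\alpha^{-1}\big(4(4k+1)^2R^2+\log(16/\epsilon)\big).\qquad∎$$

## D Proof of Theorem 4 and Theorem 5

**The models.** Let $k$ be the largest multiple of 4 such that $k\le n$ and $2^{-k-1}\ge\delta$. Then $2^k\ge D/32$, and the hypotheses let us assume that $k$ is large. The energy ignores the last $n-k$ coordinates. They remain independent under every field, so we omit them.

For $x\in\{0,1\}^k$, let $S_x$ be the Hamming sphere of radius $k/4$ around $x$. For large $k$, the entropy estimates for binomial coefficients give
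$$2^{0.8k}\le|S_x|\le2^{5k/6}-1.$$
Put $K=2^{k-1}$ and $\eta=2\log(1+K)/|S_x|$. For $s\in\{-1,1\}$, define
$$\log\tilde p^{x,s}_\theta(v,h)=-v^2/2+U_x(h)+sv(1+\theta)1_{\{h=x\}},$$
$$U_x=\log(1+K)\,1_{\{x\}}-\eta1_{S_x}.$$
The shallow depression on $S_x$ serves only to make the uniform distribution exactly stationary.

At $(v,\theta)=(0,0)$, we have $p\propto e^{U_x}$, $f=M=s1_{\{x\}}$ and $g=0$. Both quantities in (1) equal $sm$, where $m=p(x)\ge1/3$ does not depend on $x$.

**The uniform gap.** Fix a field $z$. Let $r(h)\propto e^{z^\top h}$, which is factorized, and put
$$Z_0=\mathbb E_re^{-\eta1_{S_x}},\qquad y=r(x)/Z_0 .$$
Then $p^z=re^{U_x}/(Z_0(1+Ky))$. Hoeffding's lemma gives $\log Z_0\le-\eta r(S_x)+\eta^2/8$, so
$$\mathrm{KL}(r\|p^z)\le\log(1+Ky)+\eta^2/8. \tag{7}$$
The point mass at $x$ is also factorized, and its divergence from $p^z$ is $\log\frac{1+Ky}{(1+K)y}$. Use $r$ when $y\le1/(K+1)$, and the point mass otherwise. This gives
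$$\Gamma(p)\le\log\Big(2-\frac1{K+1}\Big)+\frac{\eta^2}8\le\log2-\frac1{2^k+2}+\frac{\eta^2}8. \tag{8}$$
Since $\eta^2=o(2^{-k})$, we have $\Gamma(p)\le\log2-2^{-k-1}\le\log2-\delta$. This proves item 1.

**The variational posterior.** A quarter of the points of $S_x$ differ from $x$ in any given coordinate. Hence
$$\sum_hU_x(h)(2h_i-1)=(2x_i-1)\big(\log(1+K)-\eta|S_x|/2\big)=0,$$
so the uniform $q$ is stationary. At $z=0$, (7) gives $\mathrm{KL}(q\|p)\le\log(3/2)+o(1)\le1/2$. Data processing on the event $\{h=x\}$ gives
$$\mathrm{KL}(p\|q)\ge(k/3-1)\log2\ge c\log D.$$
This proves item 2.

**The queries.** Fix the random seed of an estimator that makes at most $N\le2^{k/6}/12$ queries. Run it for at most $N$ queries on the reference model $\log\tilde p=-v^2/2$. For uniformly random $x$, this run meets $\{x\}\cup S_x$ with probability at most $N2^{-k/6}\le1/12$.

When it does not, the runs on models $(x,+1)$ and $(x,-1)$ return the same output, while their targets are $m$ and $-m$. Averaging over the seed, $x$ and $s$, the error is at least $11m/12\ge1/4$.

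If the outputs lie in $[-1,1]$, the two mean outputs differ by at most $1/6$ on average over $x$. The targets differ by at least $2/3$, so some member has bias at least $1/4$. This proves item 3. ∎

**Proof of Theorem 5.** Let $\mathsf A$ be a Boolean circuit on $n$ inputs with at most one satisfying assignment. Set
$$\log\tilde p_\theta(v,h)=-v^2/2+\mathsf A(h)\big(\log(1+2^{n-1})+v(1+\theta)\big),$$
and evaluate at $(0,0)$.

If $\mathsf A$ is unsatisfiable, then $\Gamma(p)=0$ and both quantities in (1) vanish. Otherwise, the calculation leading to (8), with $k=n$ and $\eta=0$, gives $\Gamma(p)<\log2$, and both quantities are at least $1/3$.

An approximation within $1/7$ distinguishes the two cases. Valiant & Vazirani (1986) show that a randomized polynomial-time algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$. ∎

## E The Example in Section 2.2

First take $u$ constant, and fix any field. Let $q$ be an optimal factorized posterior, and put $\xi=\sigma-\mathbb E_q\sigma$. Stationarity removes the terms of $\log(p/q)$ that are linear in $\xi$, so
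$$\mathrm{KL}(q\|p)=\log\mathbb E_qe^{\xi^\top J\xi/2}.$$
For a uniformly random set $S$ of coordinates, $\xi^\top J\xi/2=\mathbb E_S[2\xi_S^\top B_S\xi_{S^c}]$, where $B_S=J_{S,S^c}$.

The $\xi_i$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$. Apply Jensen's inequality, and then replace the two blocks in turn by standard Gaussian vectors:
$$\mathbb E_qe^{\xi^\top J\xi/2}\le\mathbb E_S\det(I-4B_S^\top B_S)^{-1/2}\le(1-2\|J\|_F^2)^{-1/2}\le\sqrt2 .$$
Adding $u$ changes each divergence by at most $\max u-\min u$. Hence $\Gamma(p)\le\frac12\log2+\frac14<0.6$. ∎
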